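\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,booktabs,tcolorbox}
\usepackage[hidelinks]{hyperref}
\usepackage{breakcites}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pb}{\mathbf{b}}
\newcommand{\pc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sign}{sign}

\title{Self-Training of Halfspaces under Massart Noise:\\
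A Counterexample and Corrected Generalization Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Hadjadj, Amini, Louhichi and Deschamps (2021), on a self-training algorithm that builds a list of halfspaces. It asserts that the error of the list exceeds that of the best halfspace by at most the optimization error plus the mass that the list leaves uncovered. We show that this theorem is false, so that it has no proof at full strength. On a fixed distribution over three points of the plane, with a halfspace target and Massart noise, the algorithm has error at least $0.92$ while the asserted bound is at most $0.11$. This happens with probability arbitrarily close to one, for arbitrarily large samples. We then give a short proof of two corrected bounds, which hold for the unchanged algorithm and for every distribution. In the absence of noise, they recover the original inequality up to a sampling term, which cannot be dropped.
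\end{abstract}

\section{Introduction}

Self-training enlarges a labeled sample with the confident predictions of the current classifier, and then learns again. Since these pseudo-labels may be wrong, one would like to know when the final classifier generalizes. Guarantees are available for specific distributions, such as the mixture models of \cite{Frei21}. A distribution-free guarantee under the noise model of \cite{MN06} is the main result of \cite[Theorem~4.2]{HALD21}. A conference version of that work appeared as \cite{HAL23}; our references are to the arXiv text.

The closest studies concern supervised learning. \cite{DGT19} learn a list of halfspaces by repeatedly minimizing a convex loss and setting aside the examples of large margin. Their error approaches the upper bound on the noise rate. Under a margin assumption, simpler algorithms with this guarantee were given by \cite{CKST25} and \cite{DZ25}. Approaching the \emph{optimal} error is harder. \cite{LS10} defeat a large class of convex losses with a few noisy points in the plane, and \cite{DGT19} prove a lower bound for convex losses combined with thresholding. \cite{DKMR22} rule out all polynomial-time learners under a cryptographic assumption.

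These results cast doubt on the bound of \cite{HALD21}, but they do not directly decide it. The bound has a term for uncovered mass, which has to be controlled. Moreover, the algorithm uses the perceptron loss, whose only minimizer on noisy data can be the zero vector. Its predictions then depend on the direction from which stochastic gradient descent (SGD) approaches zero. We know of no other proof of the bound, and of no earlier counterexample.

In this paper, we do not give a simpler proof of the theorem as stated, because the statement is false. We make two contributions instead: $(a)$ we refute the theorem by following the actual SGD iterates on three points; $(b)$ we prove corrected bounds from a counting argument and the Vapnik--Chervonenkis inequality. Using a few planar points of unequal lengths is in the spirit of \cite{LS10}. Deriving balance equations from bounded iterates follows the perceptron cycling theorem \cite{BL70} and its use in \cite{GCMW10}, although we prove directly what we need.

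Section~\ref{sec2} sets the framework and Section~\ref{sec3} recalls the algorithm. Section~\ref{sec4} gives the counterexample, Section~\ref{sec5} proves the corrected bounds, and Section~\ref{sec6} concludes.

\section{Framework and Notations}
\label{sec2}

Examples are pairs $(\x,y)\in\R^d\times\{-1,+1\}$. For $\|\w\|_2\le1$, let $h_\w(\x)=\sign\langle\w,\x\rangle$, with $\sign 0=+1$. We call $|\langle\w,\x\rangle|$ the \emph{margin} of $\x$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

\begin{definition}[Massart noise, \cite{MN06}]
Given a marginal $\D_\x$, a target $f:\R^d\to\{-1,+1\}$ and a function $\eta$ with $\sup_\x\eta(\x)<1/2$, an example is generated by drawing $\x\sim\D_\x$ and flipping the label $f(\x)$ with probability $\eta(\x)$.
\end{definition}

Every such distribution $\D$ satisfies the hypotheses of \cite[Theorem~4.2]{HALD21}. The learner receives independent samples $\bS_\ell\sim\D^\ell$ and $\bX_u\sim\D_\x^u$. Samples are indexed families, so repeated points count with multiplicity.

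\subsection{Learning objective}

Let $\err(h)=\Prob_{(\x,y)\sim\D}[h(\x)\ne y]$ and $\eta^*=\inf_\w\err(h_\w)$. The theorem in question asserts that the list $L_m$ returned by Algorithm~1 below satisfies, with high probability,
\begin{equation}\label{eq:asserted}
\err(L_m)\le\eta^*+\max_{k\in I}\epsilon^{(k)}+\pi .
\end{equation}
Here $I$ is the set of rounds that contribute a halfspace to the list, and $\epsilon^{(k)}$ is the optimization error of SGD at round $k$. The term $\pi$, written $\pi_{K+1}$ in the original, is the mass not covered by the list. Both quantities are defined precisely below, and other readings are discussed at the end of Section~\ref{sec4}.

\subsection{Problem resolution}

Each round minimizes the perceptron risk of a sample $\bS$,
\[
\hat{\mathcal R}_\bS(\w)=\frac1{|\bS|}\sum_{(\x,y)\in\bS}\big(y\langle\w,\x\rangle\big)_- .
\]
We use projected SGD with the step sizes and averaging specified in \cite[Lemma~4.3]{HALD21}. Start from any $\w_1$ in the unit ball, draw $(\x_t,y_t)$ independently and uniformly from $\bS$, and set
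\begin{equation}\label{eq:sgd}
\w_{t+1}=\Pi\big(\w_t+\alpha_ty_t\x_t\one_{y_t\langle\w_t,\x_t\rangle\le0}\big),
\qquad \alpha_t=\frac1{M\sqrt t},
\qquad \bar\w=\frac1T\sum_{t=1}^T\w_t .
\end{equation}
The projection $\Pi$ on the unit ball multiplies its argument by a number in $(0,1]$. The constant $M>0$ is arbitrary and may depend on $\bS$.

Since $\hat{\mathcal R}_\bS\ge0=\hat{\mathcal R}_\bS(\mathbf 0)$, the optimization error of $\bar\w$ is just $\hat{\mathcal R}_\bS(\bar\w)$. The standard argument of \cite{Zin03} shows that it tends to zero.

\begin{claim}\label{cl:sgd}
If all points of $\bS$ lie in the unit ball, then $\E\,\hat{\mathcal R}_\bS(\bar\w)\le(M/2+1/M)/\sqrt T$.
\end{claim}
\begin{proof}
With $\lambda_t=(y_t\langle\w_t,\x_t\rangle)_-$, we have $\|\w_{t+1}\|_2^2\le\|\w_t\|_2^2-2\alpha_t\lambda_t+\alpha_t^2$. Dividing by $2\alpha_t$ and summing gives
\[
\sum_{t\le T}\lambda_t\le\frac1{2\alpha_T}+\frac12\sum_{t\le T}\alpha_t\le\Big(\frac M2+\frac1M\Big)\sqrt T.
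\]
Conclude by $\E\lambda_t=\E\,\hat{\mathcal R}_\bS(\w_t)$ and convexity.
\end{proof}

\section{Self-Training with Halfspaces}
\label{sec3}

A pair $(\w,\gamma)$ \emph{covers} $\x$ if $|\langle\w,\x\rangle|\ge\gamma$. In this language, the algorithm reads as follows, with $p=5$.

\begin{tcolorbox}[title={Algorithm 1. The self-training procedure of \cite{HALD21}},colframe=black,colback=white,coltitle=black,colbacktitle=gray!20,fonttitle=\bfseries,boxrule=0.2mm]
Start with the active sample $\bS^{(0)}=\bS_\ell$ and an empty list. For $k=0,1,\dots$, as long as $|\bS^{(k)}|\ge\ell$:
\begin{enumerate}
\item Run \eqref{eq:sgd} on $\bS^{(k)}$ and call the result $\w^{(k)}$.
\item Sort $\bS^{(k)}$ by decreasing margin. Among the margins at positions $\lceil j|\bS^{(k)}|/p\rceil$, $1\le j\le p$, choose a threshold $\gamma^{(k)}$ that minimizes the error rate on the covered active examples.
\item \emph{Exploration.} If $(\w^{(k)},\gamma^{(k)})$ covers some remaining unlabeled points, move all of them to the active sample, with the labels given by $h_{\w^{(k)}}$.
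\item \emph{Pruning.} Otherwise, append $(\w^{(k)},\gamma^{(k)})$ to the list and delete the active examples that it covers.
\end{enumerate}
Return the list $L_m$, where $m$ is its length.
\end{tcolorbox}

The list classifies $\x$ with the first pair that covers it, and with its first halfspace if there is no such pair. Thus $I$ is the set of pruning rounds, $\epsilon^{(k)}=\hat{\mathcal R}_{\bS^{(k)}}(\w^{(k)})$, and $\pi$ is the $\D_\x$-mass of the points covered by no pair of the list. The \emph{cell} of $k\in I$ is the set of points covered by the pair of round $k$ and by no earlier pair of the list.

We use only one property of step~2, so the way ties are broken is irrelevant:
\begin{equation}\label{eq:cover}
(\w^{(k)},\gamma^{(k)})\text{ covers at least }|\bS^{(k)}|/p\text{ examples of }\bS^{(k)}.
\end{equation}

\begin{claim}\label{cl:count}
Algorithm~1 stops after at most $u+m$ rounds, with $m\ge1$ and
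\[
m\ell\le\sum_{k\in I}|\bS^{(k)}|\le p(\ell+u).
\]
Every example of $\bS_\ell$ in the cell of $k$ belongs to $\bS^{(k)}$.
\end{claim}
\begin{proof}
Each exploration round uses up an unlabeled point. Each pruning round permanently deletes at least $|\bS^{(k)}|/p\ge\ell/p$ of the $\ell+u$ examples, and only a pruning round can end the loop. An example of $\bS_\ell$ stays active until a pair of the list covers it.
\end{proof}

\section{Corruption noise and failure of the bound}
\label{sec4}

Fix $0<\theta\le1/100$, put $\rho=\theta^2/1000$, and consider the points
\[
\pa=(\tfrac12,\tfrac12),\qquad \pb=(0,\rho),\qquad \pc=(1,0).
\]
Write $\x^\pm$ for the example $(\x,\pm1)$, and define $\D_\theta$ by
\[
\Prob[\pa^+]=2\theta,\qquad\Prob[\pb^-]=1-8\theta,\qquad\Prob[\pc^+]=4\theta,\qquad\Prob[\pc^-]=2\theta .
\]
This is a Massart distribution. Its target is the halfspace with normal $(2,-1)/\sqrt5$, which has a positive margin on all three points. The noise rate is $1/3$ at $\pc$ and zero elsewhere, so $\eta^*=2\theta$.

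\begin{theorem}\label{th:counter}
Run Algorithm~1 on $\D_\theta$ with any sample sizes $u\ge\ell$ and any starting points for SGD. Then
\[
\liminf_{T\to\infty}\ \Prob\Big[\err(L_m)\ge1-8\theta\ \text{ and }\ \eta^*+\max_{k\in I}\epsilon^{(k)}+\pi\le11\theta\Big]\ge1-6e^{-2\theta^2\ell}.
\]
\end{theorem}

The value $\theta=1/100$ gives the numbers in the abstract. Since $\D_\theta$ does not depend on $\ell$, $u$ or $T$, no additional term that vanishes as these grow can repair \eqref{eq:asserted}.

The proof rests on the next lemma, whose idea is as follows. The point $\pb$ is classified correctly only when the second weight is negative. When it is, the noise at $\pc$ soon causes a mistake on $\pa$, and the second weight jumps up by half a step. Since $\pb$ is short, its own updates need a long time to undo the jump. Hence the second weight is positive on average.

\begin{lemma}\label{lem:sgd}
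Let $\bS$ be a fixed sample made of copies of $\pa^+,\pb^\pm,\pc^\pm$, with frequencies $q(\cdot)$ such that
\begin{equation}\label{eq:freq}
q(\pa^+)\ge\theta,\qquad q(\pc^-)\ge\theta\,q(\pb^-)>0,\qquad q(\pc^+)>0 .
\end{equation}
As $T\to\infty$, the following hold with probability tending to one, uniformly in $\w_1$:
\begin{itemize}
\item[(i)] $\langle\bar\w,\pb\rangle>0$;
\item[(ii)] $\langle\bar\w,\pa\rangle>\langle\bar\w,\pb\rangle$, provided that also $q(\pc^+),q(\pc^-)\ge\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
At $\w=(r,s)$ and with step size $\alpha$, the updates before projection are:
\begin{center}
\begin{tabular}{lccccc}
\toprule
draw & $\pa^+$ & $\pb^+$ & $\pb^-$ & $\pc^+$ & $\pc^-$\\
\midrule
acts when & $r+s\le0$ & $s\le0$ & $s\ge0$ & $r\le0$ & $r\ge0$\\
adds & $(\alpha/2,\alpha/2)$ & $(0,\rho\alpha)$ & $(0,-\rho\alpha)$ & $(\alpha,0)$ & $(-\alpha,0)$\\
\bottomrule
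\end{tabular}
\end{center}
We view the draws as an infinite random word. For a finite word $\omega$, let $q(\omega)$ be the product of the frequencies of its letters. Let $J_t(\omega)$ be the indicator that the draws starting at time $t$ spell $\omega$. Write
\[
\w_t=\alpha_t(C_t,B_t),\qquad A_t=C_t+B_t .
\]
Then $A_t,B_t,C_t$ are positive multiples of the inner products of $\w_t$ with $\pa,\pb,\pc$.

\medskip\noindent\emph{Step 1: the rescaled iterates are bounded.}
We show that there are deterministic $\delta_t\to0$ and an almost surely finite time $t_0$, not depending on $\w_1$, such that for $t\ge t_0$ we have $0\le\delta_t\le1/2$ and
\begin{equation}\label{eq:box}
|C_t|\le1+\delta_t,\qquad-\rho(1+\delta_t)\le B_t\le2(1+\delta_t).
\end{equation}
Consider the three consecutive windows of $n=\lceil t^{2/3}\rceil$ draws that precede time $t$. Their step sizes lie in $[\alpha_t,\beta]$, where $\beta=\alpha_{t-3n}$. Define $\delta_t$ by $\beta=(1+\delta_t)\alpha_t$, so that $\delta_t\to0$, and take $t$ large enough that $\delta_t\le1/2$.

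Cut the windows into blocks of five draws. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely for all large $t$, each window contains at least $t^{3/5}$ disjoint copies of the word $\pc^+\pc^-\pc^-\pa^+\pb^-$. Since $t^{3/5}\alpha_t\to\infty$, for large $t$ a nonincreasing quantity in $[0,3]$ cannot drop by $\rho\alpha_t$ at every copy in a window. We apply this once in each window.

\begin{enumerate}
\item The condition $s\ge-\rho\beta$ persists once it holds. While it fails, $V=(r-\beta)_+-2s$ lies in $[0,3]$, and neither an update nor a projection increases it. Each copy of the word lowers $V$ by at least $\alpha_t/2$. Indeed, if $r\ge2\alpha_t$ just before the first $\pc^-$, that draw does so. Otherwise the two draws $\pc^-$ leave $r<0$, so $\pa^+$ acts and does so. Hence $s\ge-\rho\beta$ after the first window.
\item From then on, $\pa^+$ acts only when $r\le\rho\beta$, so the condition $|r|\le\beta$ persists once it holds. While it fails, $|r|$ never increases, and each copy lowers it by at least $\alpha_t$. Hence $|r|\le\beta$ after the second window.
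\item From then on, $\pa^+$ acts only when $s\le\beta$, so the condition $s\le2\beta$ persists once it holds. While it fails, $s$ never increases, and each copy lowers it by at least $\rho\alpha_t$. Hence $s\le2\beta$ after the third window.
\end{enumerate}
This proves \eqref{eq:box}. After enlarging $t_0$, the projection is inactive for $t\ge t_0$. The pair $(C_{t+1},B_{t+1})$ is then obtained from $(C_t,B_t)$ by applying the table with $\alpha=1$ and multiplying by $\sqrt{1+1/t}$.

\medskip\noindent\emph{Step 2: time averages.}
Put $\av[\phi_t]=\sum_{t\le T}\alpha_t\phi_t\big/\sum_{t\le T}\alpha_t$. Then $\bar\w$ is a positive multiple of $(\av[C_t],\av[B_t])$. Below, $o(1)$ denotes a quantity that tends to zero in probability as $T\to\infty$, uniformly in $\w_1$.

Let $\phi_t=\phi(C_t,B_t)$, where $\phi$ is measurable and bounded on bounded sets. For any fixed integer $j\ge1$ and word $\omega$,
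\begin{equation}\label{eq:av}
\av[\phi_{t+j}]=\av[\phi_t]+o(1),\qquad\av[\phi_tJ_t(\omega)]=q(\omega)\av[\phi_t]+o(1).
\end{equation}
To see this, note that $\sum_{t\le T}\alpha_t$ has order $\sqrt T$. The times $t<t_0$ contribute $o(1)$, because $\|(C_t,B_t)\|_2\le1/\alpha_{t_0}$ there. By \eqref{eq:box}, we may therefore assume that $\phi$ is bounded. The first identity then follows from $\sum_t(\alpha_t-\alpha_{t+j})\le j\alpha_1$. For the second, $\phi_t\,(J_t(\omega)-q(\omega))$ has mean zero given the draws before time $t$. Two such terms are thus uncorrelated when their indices differ by at least the length of $\omega$. Their weighted sum has variance $O(\sum_{t\le T}\alpha_t^2)=O(\log T)$, and Chebyshev's inequality applies.

\medskip\noindent\emph{Step 3: proof of (i).}
Let $\mu=\av[\one_{A_t\le0}]$. We make three observations, valid for all large $t\ge t_0$, and average each of them with \eqref{eq:av}.

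First, let $\omega_0$ consist of $\lceil4/\rho\rceil$ letters $\pb^-$ followed by two letters $\pc^-$. By \eqref{eq:box}, drawing $\omega_0$ makes both weights negative. Hence
\begin{equation}\label{eq:mu}
\mu\ge q(\omega_0)+o(1),\qquad\text{where }q(\omega_0)>0 .
\end{equation}

Second, if $B_t\le-\delta_t$ and $\pc^-$ is drawn, then $A_{t+1}\le0$, since $C_t\le1+\delta_t$. Together with \eqref{eq:box}, this gives $(B_t)_-J_t(\pc^-)\le\delta_t+\rho\one_{A_{t+1}\le0}$. Hence
\begin{equation}\label{eq:neg}
q(\pc^-)\av[(B_t)_-]\le\rho\mu+o(1).
\end{equation}

Third, since $B_t\ge-1/4$, adding $1/2$ to $B_t$ raises $(B_t)_+^2$ by at least $1/16$. Only $\pb^-$ can lower $(B_t)_+^2$, and it does so by at most $2\rho(B_t)_+$. Thus
\[
(B_{t+1})_+^2-(B_t)_+^2\ge\tfrac1{16}\one_{A_t\le0}\,J_t(\pa^+)-2\rho(B_t)_+J_t(\pb^-).
\]
The left side averages to $o(1)$, so
\begin{equation}\label{eq:pos}
q(\pa^+)\,\mu\le32\rho\,q(\pb^-)\av[(B_t)_+]+o(1).
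\end{equation}

Combining \eqref{eq:mu}--\eqref{eq:pos} with \eqref{eq:freq} proves (i):
\[
q(\pb^-)\av[B_t]\ge\Big(\frac\theta{32\rho}-\frac\rho\theta\Big)\mu+o(1)\ge q(\omega_0)+o(1).
\]

\medskip\noindent\emph{Step 4: proof of (ii).}
By \eqref{eq:box}, $\av[(B_t)_+]\le2+o(1)$, so \eqref{eq:pos} gives $\mu\le64\rho/\theta+o(1)$. An update on $\pc$ changes $A_t$ by one before rescaling. Hence, for $t\ge t_0$,
\[
|A_t|+|A_{t+1}|\ge\one_{C_t\ge0}\,J_t(\pc^-)+\one_{C_t<0}\,J_t(\pc^+),
\]
and so $\av[|A_t|]\ge\theta/2+o(1)$. Also $(A_t)_-\le2\cdot\one_{A_t\le0}$ by \eqref{eq:box}. Therefore
\[
\av[A_t]=\av[|A_t|]-2\av[(A_t)_-]\ge\frac\theta2-\frac{256\rho}\theta+o(1)\ge\frac\theta5+o(1).
\]
Finally, $\langle\bar\w,\pa-\pb\rangle$ is a positive multiple of $\frac12\av[A_t]-\rho\av[B_t]$. This is at least $\theta/10-2\rho+o(1)$, and $\theta/10>2\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
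By Hoeffding's inequality, the following six conditions hold together with probability at least $1-6e^{-2\theta^2\ell}$:
\begin{itemize}
\item each of $\pa^+,\pc^+,\pc^-$ has frequency at least $\theta$ in $\bS_\ell$;
\item $\pa$ has frequency at least $\theta$ in $\bX_u$;
\item $\pb$ has frequency at least $9/10$ in each of $\bS_\ell$ and $\bX_u$.
\end{itemize}
Fix such samples. All statements below hold with probability tending to one as $T\to\infty$.

At round $0$, the point $\pb$ is covered by \eqref{eq:cover}, since the other points make up at most a tenth of the active sample. Lemma~\ref{lem:sgd} gives $\langle\w^{(0)},\pa\rangle>\langle\w^{(0)},\pb\rangle>0$. So all unlabeled copies of $\pa$ and $\pb$ receive the pseudo-label $+1$.

At the first pruning round, the active sample is therefore one of three: the unlabeled copies of $\pc$ are all absent, all labeled $+1$, or all labeled $-1$. Each of these samples has at most $\ell+u$ examples. Among them are at least $\theta(\ell+u)$ copies of $\pa^+$, at least $\theta\ell$ copies of each of $\pc^\pm$, and between $1$ and $\ell$ copies of $\pb^-$. So \eqref{eq:freq} holds, and the point $\pb$ still has frequency at least $9/10$. By \eqref{eq:cover} and Lemma~\ref{lem:sgd}(i), the first pair of the list covers $\pb$ and labels it $+1$. Hence $\err(L_m)\ge1-8\theta$ and $\pi\le8\theta$.

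Each exploration round exhausts the unlabeled copies of one of the three points, and each pruning round removes one of them for good. There are thus at most six rounds, and finitely many possible active samples. By Claim~\ref{cl:sgd} and Markov's inequality, $\max_k\epsilon^{(k)}\to0$ in probability. The right side of \eqref{eq:asserted} is then at most $2\theta+\theta+8\theta$.
\end{proof}

\paragraph{Other readings of the statement.}
If $\epsilon^{(k)}$ means the nominal rate of SGD, it also tends to zero with $T$. If it means the perceptron risk under $\D_\theta$, it is at most $\E\|\x\|_2\le9\theta$. If $\pi$ means the mass of the points left in the final active sample, it is still at most $8\theta$, because $\pb$ has been removed. Under each reading the asserted bound is at most $19\theta\le0.19$, while the error is at least $0.92$.

\paragraph{Where the original argument fails.}
To pass from perceptron risk to misclassification error, the proof in \cite{HALD21} takes $\gamma^{(k)}$ to be close to the radius of the remaining support. This is not a hypothesis of the theorem. In our example that radius is $1$ at the first pruning round, whereas \eqref{eq:box} gives $\gamma^{(k)}\le\|\w^{(k)}\|_2\to0$. The risk is small only because the weight vector is short.

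\section{Generalization guarantees}
\label{sec5}

The counterexample suggests two corrections. We can measure the suboptimality of each halfspace by its mistakes on the labeled sample, or we can divide its SGD error by its threshold.

For $k\in I$, let $n_k$ be the number of examples of $\bS_\ell$ in the cell of $k$, and let $e_k(\w)$ be the number of these that $h_\w$ misclassifies. For $\delta\in(0,1)$, define
\[
\zeta^{(k)}=\frac{e_k(\w^{(k)})-\min_\w e_k(\w)}{\max(n_k,1)},
\qquad
\Delta_m=\sqrt{\frac{32}\ell\Big(3m(d+1)\log(\ell+1)+\log\frac8\delta\Big)} .
\]

\begin{theorem}\label{th:correct}
Let $\D$ be any distribution on $\R^d\times\{-1,+1\}$. With probability at least $1-\delta$, however the vectors $\w^{(k)}$ are computed, the output of Algorithm~1 satisfies
\begin{equation}\label{eq:first}
\err(L_m)\le\eta^*+\max_{k\in I}\zeta^{(k)}+\pi+2\Delta_m
\end{equation}
and, if its thresholds are positive,
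\begin{equation}\label{eq:second}
\err(L_m)\le\frac{p(\ell+u)}\ell\,\max_{k\in I}\frac{\epsilon^{(k)}}{\gamma^{(k)}}+\pi+\Delta_m .
\end{equation}
\end{theorem}

The proof needs no model of the pseudo-label noise. Its only external ingredient is the following classical result.

\begin{lemma}[Vapnik--Chervonenkis; see {\cite[Theorem~12.5 and Chapter~13]{DGL96}}]\label{lem:vc}
Suppose that a class of sets cuts out at most $G$ subsets of any $\ell$ points. For an i.i.d.\ sample of size $\ell$, the probability that the frequency of some set of the class differs from its mass by more than $\Delta$ is at most $8Ge^{-\ell\Delta^2/32}$. For the sets $\{\x\in\R^d:\langle\w,\x\rangle\ge\gamma\}$, one can take $G=(\ell+1)^{d+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:correct}]
To a list of length $j$, associate the set of examples that it covers and misclassifies. Membership is determined by $y$ and by $2j$ tests of the form $\langle\pm\w,\x\rangle\ge\gamma$. So Lemma~\ref{lem:vc} applies with $G=(\ell+1)^{2j(d+1)}$, and a deviation larger than $\Delta_j$ has probability at most $\delta2^{-j}$. With probability at least $1-\delta$, there is no such deviation for any $j\ge1$. On this event,
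\begin{equation}\label{eq:base}
\err(L_m)\le\frac1\ell\sum_{k\in I}e_k(\w^{(k)})+\Delta_m+\pi .
\end{equation}

For any $\w$, we have $e_k(\w^{(k)})\le e_k(\w)+n_k\zeta^{(k)}$. The cells are disjoint, and $h_\w$ is the list with the single pair $(\w,0)$. Hence $\sum_kn_k\le\ell$ and $\frac1\ell\sum_ke_k(\w)\le\err(h_\w)+\Delta_1$. Substituting in \eqref{eq:base} and taking the infimum over $\w$ gives \eqref{eq:first}.

Each example counted by $e_k(\w^{(k)})$ belongs to $\bS^{(k)}$ and has perceptron loss at least $\gamma^{(k)}$. Hence $e_k(\w^{(k)})\le|\bS^{(k)}|\,\epsilon^{(k)}/\gamma^{(k)}$. Substituting in \eqref{eq:base} and using Claim~\ref{cl:count} gives \eqref{eq:second}.
\end{proof}

By Claim~\ref{cl:count}, $m\le p(\ell+u)/\ell$. So for fixed $d$ and $\delta$, the term $\Delta_m$ vanishes as $\ell\to\infty$ whenever $u=o(\ell^2/\log\ell)$. The division by $\gamma^{(k)}$ in \eqref{eq:second} cannot be omitted: in the proof of Theorem~\ref{th:counter}, we have $m\le3$ and $\epsilon^{(k)}\to0$ for fixed $\ell$ and $u$.

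We next show that, without noise, \eqref{eq:asserted} holds up to the sampling term.

\begin{corollary}\label{cor:clean}
Suppose that $y\langle\w^*,\x\rangle>0$ almost surely for some $\w^*$, and that every run of SGD starts at $\mathbf 0$. Then
$\liminf_{T\to\infty}\Prob[\err(L_m)\le\pi+\Delta_m]\ge1-\delta$.
\end{corollary}
\begin{proof}
We adapt the perceptron convergence argument of \cite{Nov62}. Say that $\w$ \emph{separates} $\bS$ if $y\langle\w,\x\rangle>0$ on $\bS$. Suppose that a unit vector $\mathbf v$ separates $\bS$, with smallest margin $\kappa>0$. For large $t$, each update lowers $\|\w_t-\mathbf v\|_2^2$ by at least $2\kappa\alpha_t-\alpha_t^2\|\x_t\|_2^2\ge\kappa\alpha_t$. If $\w_t$ does not separate $\bS$, an update occurs with probability at least $1/|\bS|$. Taking expectations,
\[
\sum_t\alpha_t\,\Prob[\w_t\text{ does not separate }\bS]<\infty .
\]
A separating iterate never moves again, and $\sum_t\alpha_t=\infty$. So almost surely the iterates stop at a separator, and $\bar\w$ separates $\bS$ for all large $T$.

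If $\w^{(k)}$ separates $\bS^{(k)}$, then $\epsilon^{(k)}=0$, $\gamma^{(k)}>0$, and $\w^{(k)}$ also separates $\bS^{(k+1)}$. For fixed input samples, there are boundedly many rounds and finitely many possible active samples. By induction from $\bS_\ell$, every $\w^{(k)}$ separates $\bS^{(k)}$ with probability tending to one. Average over the input samples by dominated convergence, and apply \eqref{eq:second}.
\end{proof}

Some sampling term is needed even here. Let $u\ge\ell\ge10$ and $T\ge2$. Give mass $1/(2\ell)$ to $\x'=(\frac12,\frac12)$ with label $-1$, and the remaining mass to $\x=(\frac12,0)$ with label $+1$. The direction $(1,-2)$ separates these examples. By Markov's inequality, with probability at least $1-\frac12-\frac5{2\ell}\ge\frac14$, the point $\x'$ is absent from $\bS_\ell$ and makes up less than a fifth of $\bX_u$.

On positively labeled copies of the two points, SGD started at $\mathbf 0$ updates once and returns a positive multiple of $\x$ or $\x'$. Either vector labels both points $+1$, and gives $\x'$ at least the margin of $\x$. On the event above, \eqref{eq:cover} then shows that both points are pseudo-labeled $+1$ at round $0$ and pruned at round $1$. The right side of \eqref{eq:asserted} is zero, while $\err(L_m)=1/(2\ell)$.

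\section{Conclusion}
\label{sec6}

We have shown that the main theorem of \cite{HALD21} is false. Under Massart noise, Algorithm~1 can misclassify almost all of the mass while the optimal error, the SGD error and the uncovered mass are all close to zero. The cause is that the perceptron risk can be reduced by shrinking the weight vector, which changes no prediction.

The corrected bounds hold for the same algorithm and every distribution, and they have a short proof. They fall short of the original claim in three ways: they contain a sampling term, they do not assert that $\pi$ is negligible, and under noise their optimization terms need not vanish as SGD runs longer. Theorem~\ref{th:counter} shows that the last limitation cannot be removed without changing the algorithm or adding hypotheses. We have not decided the non-degradation statement \cite[Theorem~4.4]{HALD21}, whose proof relies on the argument for the refuted bound.

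\end{document}
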